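# A short convergence proof, with corrected hypotheses, for global optimization using numerical derivatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short proof of the sufficient convergence condition of Gergel and Goryachih for their one-dimensional global search method with numerical derivatives. The condition is false as printed. We prove it under three restrictions: the global minimum points considered exist and are stationary (all interior ones are); the condition is not met merely by a temporary default value of the Lipschitz estimate; and the accuracy parameter is below an explicit bound that depends only on the search interval and the parameters of the method. Examples show that none of these restrictions can be deleted. The proof uses one value of the auxiliary function on each subinterval and needs neither a minorant property nor a theory of local convergence.

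**KEYWORDS**

Multiextremal optimization; Lipschitz derivative; numerical derivatives; convergence conditions; divided differences

## 1. Introduction

The one-dimensional global optimization problem is to find

$$\varphi^*=\min\{\varphi(x):x\in[a,b]\}\tag{1}$$

for a function that may have many local minima. Finitely many values of $\varphi$ give no guarantee about $\varphi^*$ unless its variation is restricted. We assume throughout that

$$|\varphi'(x)-\varphi'(y)|\le L|x-y|,\qquad x,y\in[a,b],\quad L>0.\tag{2}$$

The methods of Piyavskii [7] and Shubert [9] evaluate a Lipschitz function at a minimum point of a piecewise linear minorant. Under (2), values of $\varphi'$ yield piecewise quadratic minorants [2,3], which can be made smooth [6,8]. The Adaptive Global Method using Numerical Derivatives (AGMND) of Gergel and Goryachih [4] uses difference quotients in place of $\varphi'$ and an adaptive estimate $m_1$ in place of $L$.

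The main theorem of [4], Theorem 3.3, concerns the inequality

$$m_1\ge(1+\gamma)L,\qquad \gamma=4(b-a)/\varepsilon^2,\tag{3}$$

where $\varepsilon>0$ is the accuracy parameter. It asserts that if (3) holds at some step, then every global minimum point is a limit point of the trial sequence, and every limit point is a global minimum point. End points are excluded by a clause "$x\ne a$, $x\ne b$" inherited from the preceding theorem.

The argument in [4] passes through a case analysis of local convergence, a lemma stated without proof, a theorem on values at limit points, and a comparison with the method using exact derivatives. It does not show that $m_1$ stays large or stays bounded, although $m_1$ is recomputed at every step. We know of no other proof for AGMND. The closest results [6,8] concern exact derivatives, for which the minorant property is available.

If the end-point clause refers only to limit points, or if every step counts in (3), the printed statement is false (Examples 4.1 and 4.2). We prove both of its conclusions, for every reliability parameter $r>1$, under the following restrictions.

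1. Some global minimum point satisfies $\varphi'(x^*)=0$, as every interior one does. The first conclusion is asserted for such points.
2. Inequality (3) holds either at one step where $m_1$ is computed from the data rather than set by default, or at all sufficiently late steps.
3. We have $\varepsilon^2\le\kappa(b-a)$, with an explicit $\kappa>0$ depending only on the parameters of the method. One may take $\kappa=1$ if (3) holds at all late steps, and $\kappa=1/35$ for a single step if $r\ge2$.

We do not determine the best value of $\kappa$.

The main contribution is that one elementary inequality, (8) below, does all the work. It bounds the ratio of neighbouring subintervals, which controls $m_1$, and it also forces refinement at a global minimum point. We have not found this ratio bound in the literature. The last step is the classical observation behind [7,9] that new trials must eventually fall close to old ones; see [1,10] for recent versions. Using only the quadratic growth of $\varphi$ at a minimum point is also a known device; see, for example, [5].

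Section 2 describes the algorithm. Section 3 gives the short proof and then improves its constant by a separate computation. Section 4 contains the counterexamples.

## 2. One-dimensional algorithm with numerical derivatives

The first two *trials* (evaluations of $\varphi$) are made at $x^{(0)}=a$ and $x^{(1)}=b$. At step $k\ge1$ the point $x^{(k+1)}$ is chosen as follows.

**Rule 1.** Order the trial points as $a=x_0<\dots<x_k=b$. Put $z_i=\varphi(x_i)$ and $h_i=x_i-x_{i-1}$.

**Rule 2.** Put $\dot z_i=(z_i-z_{i-1})/h_i$ for $1\le i\le k$, and $\dot z_0=\dot z_1$. Write $\Delta_i=\dot z_i-\dot z_{i-1}$.

**Rule 3.** With a fixed reliability parameter $r>1$, compute

$$M=\max_{1\le i\le k}\frac{\max\{\Delta_i,-2\Delta_i\}}{h_i},\qquad m_1=\begin{cases}rM,&M>0,\\ 1,&M=0.\end{cases}\tag{4}$$

Let $m_0=(1+\sqrt2)\max_i|\Delta_i|/h_i$. Put $m=m_1$ if $m_1>m_0$. Otherwise make the correction $m=\lambda m_0$, where $\lambda>1$ is fixed.

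**Rule 4.** Construct $\psi\in C^1[a,b]$ with $\psi(x_i)=z_i$ and $\psi'(x_i)=\dot z_i$, such that $\psi''=m$ on one interval $(u_i,v_i)$ in each $[x_{i-1},x_i]$ and $\psi''=-m$ elsewhere. The *characteristic* of the $i$th interval is

$$R(i)=\min\{\psi(x):u_i\le x\le v_i\}.$$

**Rule 5.** Let $t$ be the first index with the least characteristic, and write $\mu_k=R(t)$.

**Rule 6.** Take as $x^{(k+1)}$ the minimum point of $\psi$ on $[u_t,v_t]$.

The stopping condition is $h_t\le\varepsilon$. As in [4], statements about limit points refer to the infinite sequence obtained when this condition is not applied.

**Notes.** 1. Formula (4) is (8)–(10) of [4] after substituting Rule 2. Formulas (12)–(14) and (21) of [4] contain misprints; for instance, the slope at $x_i$ has opposite signs in (13) and (26) there. Rule 4 is the smooth construction that these formulas describe. It agrees with (3.2)–(3.4) of [6], with $\dot z_i$ in place of the derivatives.

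2. The interpolation conditions say that, over $[x_{i-1},x_i]$, we have $\int\psi''=\Delta_i$ and $\int(x-x_{i-1})\psi''=0$. With $w_i=1+\Delta_i/(mh_i)$ they give

$$v_i-u_i=\frac{w_ih_i}{2},\qquad \frac{u_i+v_i}{2}=x_{i-1}+\frac{h_i}{2w_i}.$$

Hence

$$e_i:=x_i-v_i=B(w_i)h_i,\qquad B(w)=1-\frac1{2w}-\frac w4.\tag{5}$$

The ordering $x_{i-1}<u_i<v_i<x_i$, required in [4], holds for all $i$ exactly when all $|w_i-1|<\sqrt2-1$, that is, when $m>m_0$. When it fails, [4] prescribes increasing the estimate and mentions the critical value. That value gives equality in the ordering, so we include the factor $\lambda$. For $r>1+\sqrt2$ no correction ever occurs. In all cases

$$m_1\le m\le\max\{1,\ rM,\ (1+\sqrt2)\lambda M\}.\tag{6}$$

3. There is a constant $\beta\in(0,1/4]$, depending only on $r$ and $\lambda$, such that at every step

$$\beta h_i\le e_i<0.3\,h_i.\tag{7}$$

Indeed, $B$ increases from $0$ to $1-1/\sqrt2$ on $[2-\sqrt2,\sqrt2]$, so it suffices to keep $w_i$ away from $2-\sqrt2$. If $M=0$, then $w_i=1$. Let $M>0$. If $2r>1+\sqrt2$, use $w_i\ge1-1/(2r)$. If $2r\le1+\sqrt2$, then $rM\le m_0$, so the correction is made and $w_i\ge1-(\sqrt2-1)/\lambda$. For $r\ge2$ one may take $\beta=1/7<B(3/4)$.

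## 3. Convergence conditions

Evaluating $\psi$ at $v_i$ gives the basic inequality

$$\mu_k\le R(i)\le z_i-\dot z_ie_i-\tfrac12me_i^2,\qquad 1\le i\le k.\tag{8}$$

We first use it to control the adaptive estimate.

**Lemma.** *Under (2), $M\le4L/\beta$ at every step, so the values of $m$ are bounded. Moreover, $M$ never falls below $\beta/4$ times any of its earlier values.*

**Proof.** We show by induction on the step that

$$\beta h_{i-1}\le3h_i,\qquad 2\le i\le k.\tag{9}$$

Let $y=x^{(k+1)}$ split the $t$th interval into a left part of length $h'$ and a right part of length $h''$. By (7), $h''\ge e_t\ge\beta h'$. Shortening the left member of a pair preserves (9), so it remains to prove $\beta h_{t-1}\le3h'$ when $t\ge2$.

Since $\psi$ is concave on each $[v_i,u_{i+1}]$, the point $y$ minimizes $\psi$ on all of $[u_1,v_k]$. Thus $\psi'(y)=0$ or $y=v_k$.

If $\psi'(y)=0$, then $|\psi''|\le m$ gives $|\dot z_{t-1}|\le mh'$ and $z_{t-1}\le\mu_k+mh'^2/2$. Now (8) with $i=t-1$ yields

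$$e_{t-1}^2\le h'^2+2h'e_{t-1},$$

so $\beta h_{t-1}\le e_{t-1}\le3h'$.

If $y=v_k$, then $t=k$ and $h'\ge h_k/2$. The last interval was created as a right part, and its neighbour can only have shrunk since then. Hence $\beta h_{k-1}\le h_k\le2h'$. This proves (9).

Now consider the second divided differences

$$D_i=\varphi[x_{i-2},x_{i-1},x_i]=\frac{\Delta_i}{h_{i-1}+h_i},\qquad D=\max_{2\le i\le k}\max\{D_i,-2D_i\},$$

with $D=0$ for $k=1$. By (2), second divided differences of $\varphi$ are at most $L/2$ in modulus, so $D\le L$. By (9),

$$D\le M\le(1+3/\beta)D\le4D/\beta.$$

Finally, $D$ never decreases. When $y$ is inserted between $p$ and $q$, where $p<c<q$ are consecutive trial points, the identity

$$(q-p)\,\varphi[p,c,q]=(y-p)\,\varphi[p,c,y]+(q-y)\,\varphi[c,y,q]$$

expresses the old difference as a convex combination of two new ones. Both assertions follow. ∎

The main result is the following.

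**Theorem 3.1 (sufficient conditions of convergence).** *Let $\varphi$ satisfy (2) and have a global minimum point $x^*$ with $\varphi'(x^*)=0$, for example an interior one. Let $\varepsilon^2\le\beta^3(b-a)$. Suppose that (3) holds at some step with $M>0$, or at all sufficiently late steps. Then every such $x^*$ is a limit point of $\{x^{(k)}\}$, and every limit point is a global minimum point.*

**Proof.** We have $\gamma\ge4/\beta^3$. By the Lemma, at all late steps $m\ge\beta(1+\gamma)L/4$, and hence $\beta^2m\ge L+2c$ with $c=\beta^3L/8$.

Let $j=j(k)$ be the first index with $x^*\in[x_{j-1},x_j]$. Since $\varphi'(x^*)=0$, both $z_{j-1}$ and $z_j$ are at most $\varphi^*+Lh_j^2/2$. So is $z_j-\dot z_je_j$, which is a convex combination of them. By (7) and (8), at all late steps

$$\mu_k\le\varphi^*+\tfrac12(L-\beta^2m)h_j^2\le\varphi^*-ch_j^2.\tag{10}$$

Let $d_k$ be the distance from $x^{(k+1)}$ to the nearest earlier trial point. Then $d_k\to0$, because $[a,b]$ cannot contain infinitely many points a fixed distance apart. At that nearest point $\psi$ equals $\varphi$, and both have slope at most $G=\max|\varphi'|$ in modulus. As $\mu_k=\psi(x^{(k+1)})$ and $m$ is bounded,

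$$\varphi(x^{(k+1)})-\mu_k\le2Gd_k+\tfrac12md_k^2\longrightarrow0.\tag{11}$$

Combining (10) and (11), we obtain

$$\bigl(\varphi(x^{(k+1)})-\varphi^*\bigr)+ch_{j(k)}^2\longrightarrow0,$$

and both terms are nonnegative. The first shows that every limit point is a global minimum point. The second shows that $x^*$ is a limit point. ∎

This completes the short proof. A more careful form of (10) enlarges the admissible range of $\varepsilon$.

**Theorem 3.2.** *Let $\varphi$ be as in Theorem 3.1. The conclusions of that theorem hold whenever $m\ge5L$ at all sufficiently late steps. In particular, they hold in each of the following cases:*

1. *(3) holds at all sufficiently late steps and $\varepsilon^2\le b-a$;*
2. *(3) holds at some step with $M>0$ and $\varepsilon^2\le\beta(b-a)/5$.*

**Proof.** In case 1 we have $\gamma\ge4$. In case 2 we have $\beta\gamma/4\ge5$ and the Lemma applies. So it suffices to derive (10), with some constant $c>0$, from $m\ge5L$.

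Rescale the argument and the values so that $[x_{j-1},x_j]=[0,1]$, $m=1$ and $\varphi^*=0$. Write $x^*=\tau$, $e=e_j$ and $w=w_j$. Then $L\le1/5$, and

$$0\le z_{j-1}\le\tau^2/10,\qquad 0\le z_j\le(1-\tau)^2/10.$$

We claim that $w\ge1-(\tau+\tau^2)/10$. If $j=1$, then $w=1$. If $j\ge2$, then $\tau>0$; put $H=h_{j-1}$ and $p=\dot z_{j-1}$. From $z_{j-2}\ge0$ we get $pH\le z_{j-1}$, and $\varphi[-H,0,\tau]\ge-1/10$ gives

$$\frac{H+\tau}{10}\ge p+\frac{z_{j-1}}\tau\ge p\,\frac{H+\tau}\tau.$$

Thus $p\le\tau/10$. Since $\dot z_j\ge-\tau^2/10$ and $w=1+\dot z_j-p$, the claim follows.

By (5), we always have $w\ge4/5$ and $e\ge7/40$. If $\tau\le1/2$, then $e\ge B(37/40)>0.228$. For $e\le q\le e+w/2$,

$$R(j)\le\psi(1-q)=qz_{j-1}+(1-q)z_j-q^2/2+(q-e)^2.$$

If $e\ge0.228$, take $q=1/2$ to obtain

$$R(j)\le\frac1{20}-\frac18+0.272^2<-\frac1{1600}.$$

Otherwise $\tau>1/2$, so $\tau^2+3(1-\tau)^2\le1$, and $q=1/4$ gives

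$$R(j)\le\frac1{40}-\frac1{32}+\Bigl(\frac3{40}\Bigr)^2=-\frac1{1600}.$$

In the original units, $R(j)\le\varphi^*-mh_j^2/1600$. This is (10) with $c=L/320$. ∎

Under either theorem the limit points are *exactly* the stationary global minimum points. Indeed, at late steps $\mu_k<\varphi^*\le\min\{\psi(a),\psi(b)\}$. By concavity of the two end pieces, $x^{(k+1)}$ then minimizes $\psi$ on $[a,b]$, so $\psi'(x^{(k+1)})=0$ and $|\dot z_t|\le mh_t$. If an end point is a limit point, its interval is selected infinitely often and shrinks to zero. Hence $\varphi'$ vanishes there.

## 4. Counterexamples

The three examples correspond to the three restrictions of Section 1. The first two have interior limit points and refute the printed statement for every $\varepsilon>0$.

We use the following consequence of Rule 4. If $\Delta_i=0$, which is always so for $i=1$, then $[u_i,v_i]$ is the middle half of the $i$th interval. On it,

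$$\psi(x)=z_{i-1}+\dot z_i(x-x_{i-1})+\frac m2\Bigl(x-\frac{x_{i-1}+x_i}2\Bigr)^2-\frac{mh_i^2}{16}.\tag{12}$$

**Example 4.1 (a minimum at an end point).** Take $[a,b]=[0,2]$ and

$$r\ge\max\{392,\,16(1+\gamma)\},\qquad \bar m=224r,\qquad \eta=\frac1{128\bar m},\qquad \varphi(x)=x(x-1)^2+\eta x.$$

Here $L=8$ and $\beta=1/7$, and $0$ is the only global minimum point. At step 2 we have $D=x^{(2)}\ge1/2$. The Lemma and the monotonicity of $D$ give $r/2\le m=m_1\le\bar m$ for all $k\ge2$. In particular, (3) holds at all these steps.

Since $\varphi(x)\le2(x-1)^2+2\eta$ and $\beta^2m\ge4$, inequality (8) for an interval containing $1$ gives $\mu_k\le2\eta$. On the other hand, if $h_1\le1/\bar m$, then $\dot z_1\ge1/2$, and (12) gives $R(1)\ge h_1/16$. So the first interval is never selected while $1/(4\bar m)<h_1\le1/\bar m$.

A split divides $h_1$ by at most four, so $h_1>1/(4\bar m)$ at every step. Thus $0$ is not a limit point. By (11), which uses only the Lemma, $\varphi\le2\eta$ at every limit point, so $2$ is not one either. All limit points are interior, and none is a global minimum point.

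**Example 4.2 (the default value).** Take $r\ge10$ and $\varphi(x)=\delta x^2$ on $[-1,1]$, with $\delta>0$. Step 1 has $M=0$ and $m_1=1$, and it selects the point $0$. Afterwards $M>0$ and $\psi$ is proportional to $\delta$, so the trial sequence does not depend on $\delta$. Since $m\ge r\delta\ge5L$ for $k\ge2$, Theorem 3.2 shows that the sequence converges to $0$.

Choose an open interval in $(0,1)$ containing no trial point. Let $g$ be a smooth function supported in it such that $x^2-g(x)<0$ somewhere. The function $\delta(x^2-g(x))$ generates the same sequence. Its global minimum points are interior and differ from $0$. For small $\delta$ its constant $L$ is at most $1/(1+\gamma)$, so (3) holds at step 1, and both conclusions fail.

**Example 4.3 (no bound on $\varepsilon$).** On $[0,40]$, with any $r>1$, let

$$\varphi(x)=x-0.9\left[\tfrac12(x-19)_+^2-(x-s)_+^2\right],\qquad s=40-\frac{21}{\sqrt2}\in(25,26),$$

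where $x_+=\max\{x,0\}$. Then $L=0.9$, $\varphi(x)=x$ on $[0,19]\cup\{40\}$, and $\varphi(31)<0$. Hence all global minimum points lie in $(19,40)$.

As long as no trial falls in $(19,40)$, we have $M=0$ and $m=1$. By (12), step 1 selects $19$, and the characteristic of $[19,40]$ is then $23/16$. Meanwhile

$$R(1)\le h_1/4-h_1^2/32\le1/2.$$

So no trial ever falls in $(19,40)$. Yet for $\varepsilon=38$ we have $\gamma<1/9$, and (3) holds at every step.

The same happens for $\sigma^2\varphi(x/\sigma)$ on $[0,40\sigma]$ with $\varepsilon=38\sqrt\sigma$, so $\varepsilon/(b-a)$ can be made arbitrarily small. Thus the bounds on $\varepsilon^2/(b-a)$ cannot be deleted from Theorems 3.1 and 3.2. We do not claim that this example has an interior limit point.

## 5. Conclusion

Under the three restrictions of Section 1, the convergence theorem for AGMND follows from inequality (8). Applied next to the selected interval, this inequality keeps the adaptive estimate bounded and prevents it from collapsing. Applied at a stationary global minimum point, it gives both conclusions at once.

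The restrictions cannot be deleted, and the best constant in the bound on $\varepsilon$ remains undetermined. Like the theorem in [4], our results concern the one-dimensional method with two-point differences. They do not cover the nested multidimensional scheme, whose reduced functions need not satisfy (2).
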